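# Jeffreys' prior in generalized extreme value regression for binary response data: Propriety, tails and the role of the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized extreme value (GEV) link lets binary data choose the skewness of the response curve through a shape parameter $\xi$ that may take any real value. A default Bayesian analysis needs a prior for this parameter. In this paper we apply Jeffreys' rule to the shape and the $k$ regression coefficients together. The resulting prior is proper for every unsaturated design with an intercept, although for directly observed GEV data Jeffreys' prior never gives a proper posterior. Each tail of the prior and of the posterior density of $\xi$ is asymptotic to a positive multiple of either $\xi^{-2}$ or $|\xi|^{-3}$, and we determine which. In particular, $\xi$ never has a posterior variance, and it has a prior mean exactly when the design matrix is unimodular. With $n$ observations on bounded continuous covariates, the normalizing constant has order $n^k/\log n$, and the prior law of $\xi/\log n$ has a limit that does not depend on the covariate distribution.

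## 1. Introduction

A binary response curve often approaches 0 and 1 at different rates, and the direction of the asymmetry is seldom known in advance. Wang and Dey (2010) met this problem in a study of electronic payment adoption and proposed the GEV distribution function as an inverse link. Its main attraction is that the shape parameter $\xi$ is unconstrained. They proved posterior propriety under a flat prior on the coefficients $\beta$ when $\xi$ is uniform on $[-1,1)$, and Roy and Dey (2014) studied flat priors further. The shapes estimated from the payment data under normal priors, however, were $1.40$ and, with the labels reversed, $-1.11$. A default prior should therefore cover the whole line.

Wang and Dey also wrote down Jeffreys' prior for $\beta$ given $\xi$, leaving the prior of $\xi$ to the user. We ask what Jeffreys' rule itself says about the shape. Is the joint prior proper, and where does it put its mass?

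For a fixed link, Jeffreys' prior is well understood. Ibrahim and Laud (1991) study it in generalized linear models. Chen, Ibrahim and Kim (2008) establish propriety in binomial regression, and the existence of moments for the usual links. Dowty (2014) bounds the normalizing constant of the logistic model by embedding the model in a Euclidean cube.

Less is known when there is a shape parameter. For samples from skew-symmetric distributions, Jeffreys' prior for the skewness alone is proper with tails of order $|\lambda|^{-3/2}$ [Liseo and Loperfido (2006); Rubio and Liseo (2013)]. The latter authors carry this prior over to binary regression and combine it with a conditional prior for $\beta$, so the binary model's own information about the shape is not used. For samples from the GEV distribution, Northrop and Attalides (2016) show that Jeffreys' prior gives an improper posterior at every sample size. Posterior moments in binary regression have been studied for fixed links, separated data and heavy-tailed priors chosen by the user [Ghosh, Li and Mitra (2018); Karakuş and Eyüpoğlu (2026)]. We know of no earlier result on the joint Jeffreys prior for the GEV link.

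We show that this prior is proper and find its exact tails. The tail exponent is 2 or 3, according to a combinatorial property of the design, and no amount of data raises it above 3. For example, in a complete main-effects layout with two factors, the posterior mean of $\xi$ always exists. With three or more factors it exists if and only if every cell contains both outcomes. We also show that large shapes are not a marginal feature of the prior: with continuous covariates, almost all of its mass moves out to $|\xi|$ of order $\log n$.

The proofs borrow three ideas. The first is the use of the Cauchy–Binet formula on the arcsine scale, as in Dowty (2014). The second is the description of the logarithmic limit of a linear space by flags of flats [Ardila and Klivans (2006); Ardila, Klivans and Williams (2006)]. The third is the division of an integral into sectors according to the relative sizes of its variables [Hepp (1966)].

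Section 2 introduces the two tail exponents through two small designs. Section 3 sets out the model and states the theorems. Section 4 applies them to common designs, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. Two small designs

The calculations in this section are informal and serve as motivation. Write $u_i=\log\{-\log(1-p_i)\}$, where $p_i$ is a success probability. The GEV link model says that $e^{-\xi u_i}$ is an affine function of the covariates. For three equally spaced doses, and for a $2\times2$ layout with main effects, this means respectively
$$
e^{-\xi u_1}+e^{-\xi u_3}=2e^{-\xi u_2},\qquad
e^{-\xi u_{11}}+e^{-\xi u_{22}}=e^{-\xi u_{12}}+e^{-\xi u_{21}} .
$$
Both models have as many parameters as cells. Jeffreys' prior is then a fixed smooth density on the set of attainable vectors $u$.

In the first design, let $u_1<u_2<u_3$ and let $\xi$ be large. The term in $u_3$ is negligible, so $u_2-u_1\approx(\log2)/\xi$. The event $\xi>T$ is a slab whose width has order $T^{-1}$.

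In the second design, let $u_{11}$ be smallest and $u_{22}$ largest, and put $a=u_{12}-u_{11}$ and $b=u_{21}-u_{11}$. The equation becomes $e^{-\xi a}+e^{-\xi b}\approx1$. The event $\xi>T$ is now the region $\{a,b>0: e^{-Ta}+e^{-Tb}>1\}$, of area $\pi^2/(6T^2)$. No slab appears, because all coefficients in the equation are equal and the logarithm of their ratio is zero.

We thus expect $\xi$ to have a mean in the second design and none in the first.

## 3. Jeffreys' prior for the GEV link model

Let $x_1,\dots,x_n\in\mathbb R^k$ be the distinct covariate vectors, each with first coordinate 1, and let $X$ be the matrix with rows $x_i'$. We assume throughout that $X$ has rank $k$ and that $n>k\ge2$. If $n=k$, the information matrix of $(\beta,\xi)$ is singular everywhere. At $x_i$ we observe $y_i$ successes in $m_i\ge1$ independent trials with success probability
$$
p_i=1-\exp\{-(1-\xi x_i'\beta)_+^{-1/\xi}\}. \tag{3.1}
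$$
The value $\xi=0$ gives the complementary log–log (Cloglog) link. The likelihood is $L=\prod_i p_i^{y_i}(1-p_i)^{m_i-y_i}$, with $0^0=1$.

### 3.1. The information matrix and propriety

Put $t_i=1-\xi x_i'\beta$ and call point $i$ *active* if $t_i>0$. An inactive point has $p_i=1$ when $\xi>0$ and $p_i=0$ when $\xi<0$. Let $\phi_i=2\arcsin\sqrt{p_i}$. Outside the null set where some $t_i=0$, the Fisher information for $(\beta,\xi)$ is
$$
I=\sum_i m_i\nabla\phi_i\nabla\phi_i',
$$
and inactive points contribute nothing to it. Let $I_\beta$ be its $\beta$ block.

At an active point $\phi_i=H(u_i)$, where $u_i=-\xi^{-1}\log t_i$ and
$$
H(u)=2\arccos\{\exp(-e^u/2)\},\qquad g(u)=H'(u)=\frac{e^u}{\{\exp(e^u)-1\}^{1/2}} .
$$
The function $H$ increases from 0 to $\pi$, and
$$
0<g(u)\le Ce^{-|u|/2}. \tag{3.2}
$$

Define
$$
J(\xi)=\int L\,|I|^{1/2}\,d\beta,\qquad K(\xi)=\int L\,|I_\beta|^{1/2}\,d\beta ,
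$$
and let $J_0$ and $K_0$ be the same integrals with $L$ replaced by 1. Under the joint Jeffreys prior $|I|^{1/2}$, the prior and posterior densities of $\xi$ are proportional to $J_0$ and $J$. The normalizing constant of the prior is $V=\int J_0(\xi)\,d\xi$.

**Theorem 1.** *The joint Jeffreys prior is proper, with*
$$
0<V\le(k-1)\,\pi^{k+1}\sum_{|S|=k+1}\ \prod_{i\in S}\sqrt{m_i},
$$
*where $S$ runs over subsets of $\{1,\dots,n\}$. For every data set, $0<\int J(\xi)\,d\xi<\infty$.*

### 3.2. The model at infinite shape

A *flag* is a chain $\emptyset=F_0\subset F_1\subset\dots\subset F_k=\{1,\dots,n\}$ in which $F_j$ indexes all design points in some $j$-dimensional subspace spanned by design points. In covariate space it consists of a point, a line through that point, a plane through that line, and so on. Its blocks are $B_j=F_j\setminus F_{j-1}$, and $j(i)$ denotes the index of the block containing $i$.

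For each $j$ choose a vector $\gamma_j$ orthogonal to the points of $F_{j-1}$ but not to all those of $F_j$, and put
$$
a_i=x_i'\gamma_{j(i)}\neq0 .
$$
Within a block the $a_i$ are determined up to a common nonzero factor. An *orientation* fixes the sign of this factor in each block. For an oriented flag $\mathcal F$, set
$$
B_j^+=\{i\in B_j:a_i>0\},\qquad M_j=\sum_{i\in B_j^+}m_i,\qquad
W_j=\min_{\alpha\in\mathbb R}\sum_{i\in B_j^+}m_i(\log a_i-\alpha)^2 .
$$
A complete chain of faces of the convex hull of the design gives a flag that can be oriented with all $a_i>0$. We call it a *face flag*.

Let $Z_+=\{z\in\mathbb R^k:z_1>\dots>z_k\}$ and $Z_-=-Z_+$. For $z\in Z_\pm$, let $L^\pm_{\mathcal F}(z)$ be the likelihood at the following probabilities:

- if $a_i>0$, then $p_i=1-\exp(-e^{z_{j(i)}})$;
- if $a_i<0$, then $p_i=1$ for the sign $+$ and $p_i=0$ for the sign $-$.

These step functions with $k$ ordered levels describe model (3.1) as $\xi\to\pm\infty$. Define a finite measure on $Z_\pm$ by
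$$
\mu^\pm_{\mathcal F}(dz)=L^\pm_{\mathcal F}(z)\prod_{j=1}^k\sqrt{M_j}\,g(z_j)\,dz .
$$

**Theorem 2.** *For every data set,*
$$
\lim_{\xi\to\pm\infty}K(\xi)=\sum_{\mathcal F}\mu^\pm_{\mathcal F}(Z_\pm)\in(0,\infty),
$$
*where the sum is over oriented flags. Moreover, $K$ is bounded away from 0 and $\infty$ on $\mathbb R$. The same holds for $K_0$, with the likelihood replaced by 1.*

Consider the prior $|I_\beta|^{1/2}\varpi(\xi)$ of Wang and Dey (2010). By Theorem 2, its posterior is proper if and only if $\varpi$ is proper, and $\xi$ has the same finite moments under the posterior as under $\varpi$. Both statements remain true if the conditional prior is normalized by $K_0(\xi)$.

### 3.3. Prior and posterior tails of the shape parameter

A *cut* is a nonzero linear function $\ell$ on $\mathbb R^k$ that vanishes at $k-1$ linearly independent design points. It is *uneven* if it takes at least two different positive values on the design. It is *$(+)$-compatible* with the data if $y_i=m_i$ whenever $\ell(x_i)<0$, and *$(-)$-compatible* if $y_i=0$ whenever $\ell(x_i)<0$.

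**Theorem 3.** *Fix a sign $\pm$. For every data set,*
$$
\lim_{\xi\to\pm\infty}\xi^2J(\xi)=A_\pm:=\sum_{\mathcal F}\int_{Z_\pm}\Big\{\sum_{j=1}^kW_j\,g(z_j)^2\Big\}^{1/2}\mu^\pm_{\mathcal F}(dz)<\infty. \tag{3.3}
$$
*The constant $A_\pm$ is positive if and only if there is a $(\pm)$-compatible uneven cut. If there is none, then $|\xi|^3J(\xi)$ has a finite positive limit as $\xi\to\pm\infty$. The same statements hold for $J_0$, with the likelihood replaced by 1 and every cut regarded as compatible.*

*Finally, under the joint Jeffreys prior, $E(\|\beta\|^q\mid y)=\infty$ for every $q>0$ and every data set.*

The data thus affect the tail exponents only through the cells in which all outcomes agree.

### 3.4. Large samples with continuous covariates

Now let $m_i=1$ and $x_i=(1,\tilde x_i')'$, where the $\tilde x_i$ are independent with a common bounded density of bounded support in $\mathbb R^{k-1}$. The dimension $k$ is fixed. Put
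$$
\tau=-\frac{\log n}{\xi},
$$
and let $f_n$ be the unnormalized Jeffreys prior density of $\tau$, so that $V_n=\int f_n$ is the normalizing constant. Define
$$
f(\tau)=\int_{-\infty}^\infty g(z)^2H_\tau(z)^{k-1}\,dz,\qquad
H_\tau(z)=\begin{cases}H(z-\tau),&\tau>0,\\ \pi-H(z-\tau),&\tau<0.\end{cases}
$$

**Theorem 4.** *The function $f$ is integrable, and there is a constant $\kappa\in(0,\infty)$, determined by the covariate distribution, such that*
$$
E\int_{-\infty}^\infty\Big|\frac{\log n}{n^k}f_n(\tau)-\kappa f(\tau)\Big|\,d\tau\longrightarrow0,
$$
*where the expectation is over the design. Hence, in probability, $n^{-k}(\log n)V_n\to\kappa\int f$, and the prior law of $\tau$ converges in total variation to the law with density $f/\int f$.*

*For the Cloglog model on the same design, the Jeffreys normalizing constant has expectation $O(n^{k-1}\log n)$.*

The limit law depends only on $k$, and the prior probability of any bounded set of shapes tends to zero.

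The theorem also measures the complexity added by the shape. When a fixed design is replicated $m$ times, freeing $\xi$ multiplies the normalizing constant by a factor of order $m^{1/2}$, which is the BIC charge for one parameter. With continuous covariates the factor has order at least $n/\log^2n$. Up to logarithms, this is the charge for two parameters.

## 4. Applications to common designs

In this section the prior is the joint Jeffreys prior.

### 4.1. Criteria for the existence of moments

The matrix $X$ is *unimodular* if all its nonzero $k\times k$ minors have the same absolute value. The design is *compressed* if, for each facet of its convex hull, the design points off that facet lie on a single parallel hyperplane. Both notions are familiar from the analysis of contingency tables [Sullivant (2006); Bernstein and O'Neill (2017)].

**Corollary 1.** (a) *For every data set, $E(\xi^2\mid y)=\infty$.*

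(b) *The prior mean of $|\xi|$ is finite if and only if $X$ is unimodular. In that case $E(|\xi|\mid y)<\infty$ for every data set.*

(c) *If the design is not compressed, then $E(|\xi|\mid y)=\infty$ for every data set. If it is compressed and $0<y_i<m_i$ for all $i$, then $E(|\xi|\mid y)<\infty$.*

*Proof.* Part (a) is immediate from Theorem 3.

For (b), we show that $X$ is unimodular exactly when it has no uneven cut. The values of a cut on the design are proportional to $k\times k$ minors, so a unimodular design has no uneven cut.

Conversely, suppose there is none, and let $\sum_{i\in S}c_ix_i=0$ be a minimal linear dependence. The intercept gives $\sum c_i=0$, so both signs occur. Let $c_i>0>c_{l}$. Extend $S\setminus\{l\}$ to a basis of design points, and let $\ell$ be 1 at $x_i$ and 0 on the rest of this basis. Then $\ell$ is a cut with $\ell(x_l)=-c_i/c_l>0$, so $-c_i/c_l=1$. Hence all the $|c_i|$ are equal. By Cramer's rule, two bases that differ in one point have determinants of equal absolute value. Any two bases are joined by such exchanges, so $X$ is unimodular.

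For (c), the cuts that are nonnegative on the design are exactly those defining facets. They are compatible with all data. When $0<y_i<m_i$ for all $i$, no other cut is compatible. ∎

### 4.2. Factorial designs

**Corollary 2.** *Consider the main-effects model for a complete layout of $r$ factors, each with at least two levels. If $r=2$, the prior and posterior means of $\xi$ always exist. If $r\ge3$, the prior mean does not exist, and the posterior mean exists if and only if every cell contains both a success and a failure.*

*Proof.* For $r=2$, the column space of $X$ is that of the edge–vertex incidence matrix of a bipartite graph. That matrix is totally unimodular, so $X$ is unimodular.

For any $r$, the convex hull is a product of simplices. Its facets are the zero sets of the level indicators, so the design is compressed.

Now let $r\ge3$ and fix a cell $i_0$. Let $\ell$ be the number of factors in which a cell differs from $i_0$, minus one. This linear function vanishes at the $k-1$ neighbours of $i_0$, which are linearly independent. It takes the values 1 and 2, and it is negative only at $i_0$. So it is an uneven cut, and it is compatible for one of the two signs whenever all outcomes in cell $i_0$ agree. ∎

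### 4.3. The electronic payments data

Wang and Dey (2010) motivate the GEV link with 1618 transactions and a single covariate, firm size, which takes more than two values. Such a design is not compressed. Under the joint Jeffreys prior, the posterior density of $\xi$ for these data is therefore of exact order $\xi^{-2}$ in both directions, and neither $\xi$ nor the vector $\beta$ has a posterior mean.

This does not affect their analysis, which uses normal priors. It does mean that model comparison criteria evaluated at the posterior mean, such as their versions of DIC and predictive deviance, are undefined under this prior. Posterior quantiles, predictive probabilities and marginal likelihoods remain well defined by Theorem 1.

## 5. Conclusion and discussion

Jeffreys' rule gives a proper prior for the GEV link model without any restriction on the shape. Its tails are governed by step functions built on flags of the design, and the tail exponent is decided by whether the design has an uneven cut. With continuous covariates, the prior concentrates on shapes of order $\log n$.

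The proofs use the form of $H$ only through the continuity of $g$ and the bound (3.2). They therefore apply equally to the Box–Cox transformation of the odds [Guerrero and Johnson (1982)], with the same convention for inactive points. In that model $g(u)=1/\{2\cosh(u/2)\}$.

Two limitations should be kept in mind. First, the normalized posterior tail can be extremely small when step functions fit the data badly, and then a simulation may never reveal that a moment is infinite. Second, Theorem 4 concerns the prior, and it does not cover designs that mix continuous and categorical covariates. Extending it to such designs is a natural next step.

## Appendix

We write $\|c_1\wedge\dots\wedge c_r\|$ for the square root of the Gram determinant of vectors $c_1,\dots,c_r$. The wedge product is multilinear, its norm is at most $\prod\|c_l\|$, and its squared norm is the sum of the squared maximal minors (Cauchy–Binet). In any coordinates, the Jeffreys density is this norm for the partial derivatives of the vector $(\sqrt{m_i}\phi_i)_i$.

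For $\xi\ne0$ put
$$
\epsilon=-1/\xi,\qquad \gamma=(1,0,\dots,0)'-\xi\beta ,
$$
so that $t_i=x_i'\gamma$ and $u_i=\epsilon\log t_i$. Constants $C$ may change from line to line.

### Proof of Theorem 1

For $|S|=k+1$, let $D_S$ be the Jacobian determinant of $(\beta,\xi)\mapsto(\phi_i)_{i\in S}$. By Cauchy–Binet,
$$
|I|^{1/2}\le\sum_S|D_S|\prod_{i\in S}\sqrt{m_i}.
$$
We have $D_S=0$ unless the points of $S$ are all active and span $\mathbb R^k$. Suppose they span, and take $c\neq0$ with $\sum_{i\in S}c_ix_i=0$.

On the open set where $\xi\ne0$ and all points of $S$ are active, the area formula gives $\int|D_S|=\int_{(0,\pi)^{k+1}}N_S(\phi)\,d\phi$, where $N_S$ counts preimages. Given $\phi$, the $u_i$ are known. A preimage is determined by its $\xi$, since $x_i'\gamma=e^{-\xi u_i}$ for $i\in S$, and this $\xi$ must solve
$$
\sum_{i\in S}c_ie^{-\xi u_i}=0 .
$$
When the $u_i$ are distinct, Rolle's theorem allows at most $k$ real solutions. One of them is $\xi=0$, because $\sum c_i=0$. Thus $N_S\le k-1$ almost everywhere, which gives the upper bound.

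Since $L\le1$, we have $\int J\le V$. Positivity follows from Theorem 3, whose proof does not use Theorem 1. ∎

### A decomposition into sectors

For each flag choose points $b_j\in B_j$, $j=1,\dots,k$. They form a basis. For each orientation take the $\gamma_l$ with $x_{b_j}'\gamma_l=\pm\delta_{jl}$, the signs being those of the orientation. Put $a_{il}=x_i'\gamma_l$, so that $a_{il}=0$ for $l>j(i)$ and $a_{i,j(i)}=a_i$. Introduce coordinates $v\in\mathbb R^k$ by
$$
\gamma=\sum_le^{v_l}\gamma_l,\qquad t_i=\sum_{l\le j(i)}a_{il}e^{v_l}.
$$
Let $\lambda_j=\min_{i\in B_j}|t_i|$, and define the sector $\Omega_{\mathcal F}=\{v:\lambda_1<\dots<\lambda_k\}$.

For almost every $\gamma$, the $|t_i|$ are nonzero and distinct. The condition $\lambda_1<\dots<\lambda_k$ then says that each $B_j$ contains the point outside $F_{j-1}$ with least $|t_i|$. This determines the flag recursively, and the signs of the $t_{b_j}$ determine the orientation. Hence the sectors partition $\gamma$-space up to a null set.

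The points attaining $\lambda_1,\dots,\lambda_j$ form a basis for the span of $F_j$. So on $\Omega_{\mathcal F}$ we have $\lambda_j\le|t_i|\le C\lambda_j$ for $i\in B_j$. Since $|t_{b_j}|=e^{v_j}$, it follows that
$$
\big|\log|t_i|-v_{j(i)}\big|\le C,\qquad v_l\le v_j+C\quad(l<j). \tag{A.1}
$$

For active $i$ define
$$
w_i=\sqrt{m_i}\,g(u_i),\qquad Q_{il}=\frac{a_{il}e^{v_l}}{t_i},\qquad r_i=\sum_lQ_{il}(\log t_i-v_l).
$$
Let $c_l=(w_iQ_{il})_i$ and $\rho=(w_ir_i)_i$, with zero entries at inactive points. The derivative of $(\sqrt{m_i}\phi_i)_i$ in $v_l$ is $\epsilon c_l$. Because $\sum_lQ_{il}=1$, its derivative in $\epsilon$ is $\rho+\sum_lv_lc_l$. As $d\epsilon/d\xi=\xi^{-2}$, we obtain
$$
K(\xi)=\sum_{\mathcal F}|\epsilon|^k\!\int_{\Omega_{\mathcal F}}\!L\,\|c_1\wedge\dots\wedge c_k\|\,dv,\qquad
\xi^2J(\xi)=\sum_{\mathcal F}|\epsilon|^k\!\int_{\Omega_{\mathcal F}}\!\Psi\,dv, \tag{A.2}
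$$
where $\Psi=L\,\|c_1\wedge\dots\wedge c_k\wedge\rho\|$.

Let $|\epsilon|\le1$ and $E_l=e^{-|\epsilon v_l|/2}$. By (A.1), $|Q_{il}|\le Ce^{-|v_{j(i)}-v_l|}$, and hence $|r_i|\le C$. By (3.2) and (A.1),
$$
w_i\le CE_{j(i)}\le CE_l\,e^{|v_{j(i)}-v_l|/2}.
$$
Therefore, on $\Omega_{\mathcal F}$,
$$
|w_iQ_{il}|\le CE_l\,e^{-|v_{j(i)}-v_l|/2},\qquad\|c_l\|\le CE_l,\qquad\|\rho\|\le C. \tag{A.3}
$$

Finally, let $d=\min_j(v_{j+1}-v_j)$ be the smallest gap. By (A.1), $d\ge-C$ on the sector. In the other direction, $t_i=a_ie^{v_{j(i)}}\{1+O(e^{-d})\}$ for $d\ge0$. So there is $d_0>0$ such that, whenever $d\ge d_0$, the point $v$ lies in $\Omega_{\mathcal F}$, the active points are those with $a_i>0$, and for these points
$$
Q_{il}=\delta_{l,j(i)}+O(e^{-d}),\qquad r_i=\log a_i+O(e^{-d/2}). \tag{A.4}
$$

### Proof of Theorem 2

Substitute $z=\epsilon v$ in (A.2). By (A.3), both integrands are then bounded by $C\prod_le^{-|z_l|/2}$.

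Fix $z$ with distinct coordinates and let $\xi\to\pm\infty$, so that $v=-\xi z$. If $z\notin Z_\pm$, then $d\to-\infty$ and $v$ eventually leaves the sector. If $z\in Z_\pm$, then $d\to\infty$. In that case $u_i\to z_{j(i)}$ at the active points and $L\to L^\pm_{\mathcal F}(z)$. By (A.4), $c_j$ tends to the vector with entries $\sqrt{m_i}\,g(z_j)$ on $B_j^+$ and zero elsewhere. These limits are orthogonal, with norms $\sqrt{M_j}\,g(z_j)$. Dominated convergence gives the stated limit, and any face flag contributes a positive term to it.

For fixed $\xi$ and any basis $S$ of design points, the map $\beta\mapsto(\phi_i)_{i\in S}$ is injective where these points are active. Cauchy–Binet therefore gives $K\le K_0\le\pi^k\sum_{|S|=k}\prod_{i\in S}\sqrt{m_i}$.

For $\xi$ in a compact interval and $\beta$ in a small closed ball about 0, all points are active and $L|I_\beta|^{1/2}$ is continuous and positive. So $K$ is bounded below on compact intervals, and by the positive limits it is bounded below on $\mathbb R$. The argument for $K_0$ is the same. ∎

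### Proof of Theorem 3

We treat $J$. For $J_0$, replace $L$ by 1 and omit condition (ii) below.

*Step 1: the first-order limit.* In the limit just considered, $\rho$ tends to the vector with entries $\sqrt{m_i}\,g(z_{j(i)})\log a_i$ at the active points. Its squared distance from the span of the limits of the $c_j$ is $\sum_jW_jg(z_j)^2$. Dominated convergence gives (3.3).

*Step 2: positivity of $A_\pm$.* By (3.3), $A_\pm>0$ exactly when some oriented flag has all three of the following properties:

(i) every $B_j^+$ is nonempty;

(ii) whenever $a_i<0$, we have $y_i=m_i$ (sign $+$) or $y_i=0$ (sign $-$);

(iii) the $a_i$ are not all equal on some $B_j^+$.

Given a compatible uneven cut $\ell$, let $F_{k-1}$ be its zero set in the design. Take a face flag of the convex hull of $F_{k-1}$, and orient the last block by $\ell$. This oriented flag satisfies (i)–(iii).

Conversely, suppose (i)–(iii) hold, with (iii) in block $j$. For $h=j,\dots,k$ we construct a linear function $\ell_h$ that

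- vanishes at $h-1$ independent points of $F_h$,
- takes two different positive values on $F_h$, and
- is nonnegative at every $i\in F_h$ with $a_i>0$.

Start with $\ell_j(x)=x'\gamma_j$. Given $\ell_h$, put
$$
\ell_{h+1}(x)=\ell_h(x)+\nu\,x'\gamma_{h+1},\qquad \nu=\max_{i\in B_{h+1}^+}\{-\ell_h(x_i)/a_i\},
$$
which is defined by (i). This function agrees with $\ell_h$ on $F_h$, is nonnegative on $B^+_{h+1}$, and vanishes at a point of $B_{h+1}^+$. So it has the three properties. At the end, $\ell_k$ is an uneven cut that is negative only where $a_i<0$. By (ii) it is compatible.

*Step 3: a sharper bound when $A_\pm=0$.* We claim that on every sector, for $\pm\xi\ge1$,
$$
\Psi\le Ce^{-d/2}\prod_lE_l . \tag{A.5}
$$
For $d<d_0$ this follows from (A.3). Let $d\ge d_0$. The flag fails one of (i)–(iii).

If $B_l^+$ is empty, then $c_l$ is supported on later blocks, and (A.3) gives $\|c_l\|\le CE_le^{-d/2}$.

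If (ii) fails, then $L=0$.

If (iii) fails, choose numbers $\alpha_j$ with $\log a_i=\alpha_j$ on $B_j^+$. By (A.4), $\|\rho-\sum_j\alpha_jc_j\|\le Ce^{-d/2}$, and this vector may replace $\rho$ in the wedge product.

In each case (A.5) follows.

*Step 4: the second-order limit.* Split each sector according to the index $h$ of the smallest gap. On that piece use the coordinates $s=v_{h+1}-v_h$ and $z_l=\epsilon v_l$ for $l\neq h+1$. Then (A.2) becomes
$$
|\xi|^3J(\xi)=\sum_{\mathcal F}\sum_{h=1}^{k-1}\iint1\{v\in\Omega_{\mathcal F},\ d=s\}\,\Psi\,dz\,ds. \tag{A.6}
$$

Fix $s$, and fix $z$ with distinct coordinates. As $\xi\to\pm\infty$, each other gap tends to $+\infty$ or $-\infty$. If one tends to $-\infty$, the integrand is eventually zero. Otherwise call $z$ *ordered*. In that case $t_ie^{-v_{j(i)}}\to\tilde a_i$, where
$$
\tilde a_i=a_i+a_{ih}e^{-s}\quad(i\in B_{h+1}),\qquad \tilde a_i=a_i\quad(i\notin B_{h+1}).
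$$
For $i\in B_{h+1}$, the quantity $e^s\tilde a_i$ is strictly monotone in $s$. So for all but finitely many $s$, every $\tilde a_i$ is nonzero and $\min_{B_h}|\tilde a_i|\ne e^s\min_{B_{h+1}}|\tilde a_i|$. For such $s$, the indicator and the set of active points are eventually constant, and $u_i$, $Q_{il}$ and $r_i$ have finite limits at the active points. Thus the integrand in (A.6) converges almost everywhere.

If $A_\pm=0$, then (A.5) bounds it by the integrable function $C\,1\{s\ge-C\}e^{-s/2}\prod_{l\ne h+1}e^{-|z_l|/2}$. Hence $|\xi|^3J(\xi)$ has a finite limit.

*Step 5: this limit is positive.* Since $n>k$, the convex hull has a minimal face $P$ whose design points are linearly dependent. Let their span have dimension $h+1$, where $h\ge1$. By minimality, a facet of $P$ contains exactly $h$ design points, and they are independent. So $P$ contains two design points $b$ and $i$ off this facet.

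Expand $x_i$ in terms of $x_b$ and the points of the facet. As $x_i$ is not a multiple of $x_b$, some point of the facet has a nonzero coefficient. List the points of the facet as $b_1,\dots,b_h$, with that point last. Take a face flag with $F_j=\{b_1,\dots,b_j\}$ for $j\le h$ and with $F_{h+1}$ the design points of $P$. The representatives of the blocks were arbitrary, so for this flag we may take $b_{h+1}=b$. Then $a_{ih}\ne0$.

Let $z$ be ordered and $s>d_0$. Eventually the indicator in (A.6) is 1 and all points are active, and $L$ and all the weights $w$ have positive limits. Since $Q_{b_j,l}=\delta_{jl}$ and $r_{b_j}=0$, the minor of $(c_1,\dots,c_k,\rho)$ on the rows $b_1,\dots,b_k,i$ equals $r_i\,w_i\prod_jw_{b_j}$. The limit of $r_i$ is
$$
\log(a_i+a_{ih}e^{-s})+\frac{s\,a_{ih}}{a_{ih}+a_ie^s}
=\log a_i+\{1+o(1)\}\frac{a_{ih}}{a_i}\,se^{-s}\qquad(s\to\infty).
$$
This is nonzero for all large $s$, whether or not $a_i=1$. So the limiting integrand in (A.6) is positive for all ordered $z$ and all large $s$, and the limit in Step 4 is positive.

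*Step 6: moments of $\beta$.* The pointwise conclusion of Step 5 did not use $A_\pm=0$. Let $\xi\to-\infty$, and restrict that term of (A.6) to $z_h\ge1$. There $1-\xi x_{b_h}'\beta=e^{v_h}\ge e^{|\xi|}$. By Fatou's lemma there is $c>0$ such that, for all sufficiently negative $\xi$,
$$
\int1\{\|\beta\|\ge c\,e^{|\xi|}/|\xi|\}\,L|I|^{1/2}\,d\beta\ \ge\ c|\xi|^{-3}.
$$
Every positive moment of $\|\beta\|$ is therefore infinite. ∎

### Proof of Theorem 4

Here constants depend only on $k$ and the covariate distribution, and $n>\max(k,4)$. We identify a function $\chi$ of the covariate with the vector $(\chi(x_i))_{i\le n}$, and put
$$
N(\chi)=\inf\big\{(nE\chi_*^2)^{1/2}+nE|\chi^*|:\ \chi=\chi_*+\chi^*\big\}.
$$

**Lemma A.1.** $E\|\chi_1\wedge\dots\wedge\chi_r\|\le\sqrt{r!}\,\prod_lN(\chi_l)$.

*Proof.* By multilinearity and reordering, it suffices to prove, for each $0\le j\le r$, the bound
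$$
\sqrt{r!}\,\prod_{l\le j}(nE\chi_l^2)^{1/2}\prod_{l>j}nE|\chi_l| .
$$
Cauchy–Binet and Cauchy–Schwarz bound the squared norm by $r!\sum\prod_l\chi_l(x_{i_l})^2$, summed over distinct indices $i_1,\dots,i_r$. Hence the norm is at most
$$
\sqrt{r!}\sum_{i_{j+1},\dots,i_r}\ \prod_{l>j}|\chi_l(x_{i_l})|\ \Big\{\sum_{i_1,\dots,i_j}\prod_{l\le j}\chi_l(x_{i_l})^2\Big\}^{1/2},
$$
with all indices still distinct. In each term the product and the braces are independent. Jensen's inequality applied to the braces completes the proof. ∎

We also need a density bound. Let $\|x\|\le r_0$ almost surely, and for a unit vector $\theta=(\theta_1,\tilde\theta')'$ put $s=x'\theta$. If $\|\tilde\theta\|\le1/(4r_0)$, then $|s|>1/4$. Otherwise $s$ has a density bounded by $C$. So, uniformly in $\theta$,
$$
|s|\le r_0,\qquad\text{and on }[-1/4,1/4]\text{ the law of }s\text{ has density at most }C. \tag{A.7}
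$$
Below, $d\theta$ is surface measure on the unit sphere, and $\omega_1,\dots,\omega_{k-1}$ is an orthonormal basis of $\theta^\perp$.

*Step 1: the shapes $|\xi|\le1/10$ are negligible.* At an active point, the predictor $\eta=x'\beta$ satisfies $\eta=\int_0^ue^{-\xi w}dw$. Hence
$$
|\eta|\le|u|e^{|u|/10},\qquad \partial_\eta u=e^{\xi u},\qquad \partial_\xi u=\int_0^uwe^{\xi(u-w)}dw .
$$
By (3.2),
$$
|\partial_\eta\phi|+|\partial_\xi\phi|\le C(1+u^2)e^{-2|u|/5}\le C(1+|\eta|)^{-3}.
$$

Write $\beta=b\theta$ with $b>0$, and let $\zeta=(1+b|s|)^{-2}$. The $k-1$ angular derivatives of $\phi$ are bounded by $Cb\zeta$, the radial derivative by $C\zeta/b$, and the derivative in $\xi$ by $C\zeta$. Always $N(\zeta)\le\sqrt n$. For $b\ge1$, (A.7) gives $E\zeta^2\le E\zeta\le C/b$, so $N(\zeta)\le C\min\{(n/b)^{1/2},n/b\}$.

By Lemma A.1, the expected Jeffreys mass of $\{|\xi|\le1/10\}$ is at most
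$$
Cn^{(k+1)/2}+C\int_1^nb^{k-2}(n/b)^{(k+1)/2}db+C\int_n^\infty b^{k-2}(n/b)^{k+1}db=O(n^{k-1/2}).
$$
For the first integral we used that its integrand is at most $n^{k-1/2}b^{-3/2}$.

Setting $\xi=0$ and omitting the derivative in $\xi$ replaces $k+1$ by $k$ in this display. The first integrand is then at most $n^{k-1}/b$. This proves the bound $O(n^{k-1}\log n)$ for the Cloglog model.

*Step 2: a dominating function for $0<|\epsilon|\le10$.* Write $\gamma=e^{z/\epsilon}\theta$ with $z\in\mathbb R$. A point is active when $s>0$, and then $u=z+\epsilon\log s$. The derivatives of $\phi$ in the directions $\omega_l$, in $z$ and in $\epsilon$ are
$$
U_l=\epsilon\,g(u)\,x'\omega_l/s,\qquad P=g(u),\qquad R=g(u)\log s ,
$$
all taken to be zero when $s\le0$. Let $D=\|U_1\wedge\dots\wedge U_{k-1}\wedge P\wedge R\|$. Since $\epsilon=\tau/\log n$,
$$
(\log n)f_n(\tau)=\iint D\,d\theta\,dz. \tag{A.8}
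$$

Put $\alpha=1/80$ and $\bar\alpha=\alpha/(k-1)$, so that $\alpha|\epsilon|\le1/8$. From $g(u)\le Ce^{-\alpha|u|}$ we get, for $s>0$,
$$
|P|+|R|\le Ce^{-\alpha|z|}s^{-1/4}. \tag{A.9}
$$
By (A.7), $N(P)$ and $N(R)$ are at most $C\sqrt n\,e^{-\alpha|z|}$.

Split $U_l$ at $s=1/n$. Since $u=z-\tau+\epsilon\log(ns)$, we have $g(u)\le Ce^{-\bar\alpha|z-\tau|}(ns)^{1/8}$ for $s\ge1/n$. By (A.7),
$$
\{nE(U_l^2;\,s\ge1/n)\}^{1/2}\le Cn\,e^{-\bar\alpha|z-\tau|},
$$
$$
nE(|U_l|;\,s<1/n)\le Cn\int_0^{1/n}|\epsilon|\,g(z+\epsilon\log s)\frac{ds}s=CnH_\tau(z).
$$
By (3.2), $H_\tau(z)\le Ce^{\bar\alpha(|z|-|\tau|)}$. Thus $N(U_l)\le Cn\,e^{\bar\alpha(|z|-|\tau|)}$, and Lemma A.1 yields
$$
ED\le Cn^ke^{-\alpha|z|-\alpha|\tau|}\qquad(|\tau|\le10\log n).
$$

The function $g(z)^2H_\tau(z)^{k-1}$ is also at most $Ce^{-\alpha|z|-\alpha|\tau|}$, so $f$ is integrable. The range $|\tau|>10\log n$ was handled in Step 1. By (A.8) and dominated convergence, it remains to show that for fixed $z$ and $\tau\ne0$,
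$$
n^{-k}\int D\,d\theta\longrightarrow\kappa\,g(z)^2H_\tau(z)^{k-1}\quad\text{in }L^1. \tag{A.10}
$$

*Step 3: separating the points near the hyperplane $s=0$.* Let $\delta=1/(n\log n)$. Call a point *near* if $0<s<\delta$, and *far* otherwise. Split each of the $k+1$ vectors into its near and far parts. By (A.7) and (A.9), uniformly in $\theta$,
$$
N(U_l^{\rm near})\le Cn,\qquad N(U_l^{\rm far})\le C|\epsilon|(n/\delta)^{1/2}=o(n),
$$
$$
N(P^{\rm far})+N(R^{\rm far})\le C\sqrt n,\qquad N(P^{\rm near})+N(R^{\rm near})\le Cn\delta^{3/4}=o(\sqrt n).
$$
By multilinearity and Lemma A.1, we may replace each $U_l$ by its near part, and $P$ and $R$ by their far parts, at a cost of $o(n^k)$ in $L^1$.

The two groups now have disjoint supports, so the norm of their wedge product is
$$
\Big(\sum_TD_T^2\Big)^{1/2}Y,\qquad Y=\|P^{\rm far}\wedge R^{\rm far}\|.
$$
Here $T$ runs over sets of $k-1$ indices, and $D_T$ is the absolute minor of $(U_1^{\rm near},\dots,U_{k-1}^{\rm near})$ on the rows $T$. The variable $D_T$ depends only on the points of $T$, and it vanishes unless they are all near. Also $ED_T\le C$, because $E|U_l^{\rm near}|\le C$.

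Let $Y_T$ be $Y$ computed without the points of $T$, and let $\mathcal E_T$ be the event that some point outside $T$ is near. Then $Y=Y_T$ when $D_T\ne0$, the pair $(Y_T,\mathcal E_T)$ is independent of $D_T$, and $\Pr(\mathcal E_T)\le Cn\delta\to0$. Define
$$
\psi(\theta)=\big[\Pr(s>0)\,E(\log^2s;\,s>0)-\{E(\log s;\,s>0)\}^2\big]^{1/2}.
$$
By (A.7), $s\ne0$ almost surely and $\log^2|s|$ is uniformly integrable over $\theta$. So $\psi$ is continuous and bounded.

For $j=0,1,2$, the functions $g(u)^2(\log s)^j1\{s\ge\delta\}$ converge in $L^1$ to $g(z)^2(\log s)^j1\{s>0\}$, by (A.9). By the law of large numbers, the $2\times2$ Gram matrix defining $Y_T$, divided by $n$, converges in $L^1$. Since $Y_T$ is at most the trace of that matrix, $Y_T/n\to g(z)^2\psi(\theta)$ in $L^1$.

If at most $k-1$ points are near, then at most one $D_T$ is nonzero. Otherwise every $\mathcal E_T$ occurs. Hence
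$$
\Big|\Big(\sum_TD_T^2\Big)^{1/2}Y-ng(z)^2\psi\sum_TD_T\Big|
\le\sum_TD_T\Big\{|Y_T-ng(z)^2\psi|+ng(z)^2\psi\,1_{\mathcal E_T}\Big\}.
$$
The right side has expectation $o(n^k)$ for each $\theta$, and $O(n^k)$ uniformly in $\theta$. Integrating over $\theta$ gives, in $L^1$,
$$
\int D\,d\theta=ng(z)^2\sum_T\Gamma_T+o(n^k),\qquad\Gamma_T=\int D_T\,\psi(\theta)\,d\theta. \tag{A.11}
$$

*Step 4: evaluating $\Gamma_T$.* Almost surely the points of $T$ are linearly independent, and they have two unit normals $\pm\theta_T$. The map $\theta\mapsto(s_i)_{i\in T}$, where $s_i=x_i'\theta$, sends each open hemisphere centred at $\pm\theta_T$ diffeomorphically onto an ellipsoid $\mathcal O$ centred at 0. Its Jacobian is $|\det(x_i'\omega_l)|$. Let $\theta^\pm(\cdot)$ be the two inverse maps. Then
$$
\Gamma_T=\sum_\pm\int_{(0,\delta)^{k-1}\cap\mathcal O}\psi\{\theta^\pm(s)\}\prod_{i\in T}|\epsilon|\,g(z+\epsilon\log s_i)\frac{ds_i}{s_i}.
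$$
Thus $\Gamma_T\le2\pi^{k-1}\sup\psi$. Since $\delta\to0$ and $\epsilon\log\delta\to-\tau$, we have, almost surely and in $L^1$,
$$
\Gamma_T\longrightarrow H_\tau(z)^{k-1}\{\psi(\theta_T)+\psi(-\theta_T)\}.
$$

The $L^1$ error is the same for every $T$. The law of large numbers for bounded $U$-statistics, applied in (A.11), now gives (A.10) with
$$
\kappa=\frac{E\{\psi(\theta_T)+\psi(-\theta_T)\}}{(k-1)!}.
$$

Finally, $\theta_T$ is orthogonal to a vector with first coordinate 1, so it is not a multiple of $(1,0,\dots,0)'$. For a new covariate $x$, the variable $x'\theta_T$ therefore has a continuous distribution. Since $\psi^2=\Pr(s>0)^2\operatorname{Var}(\log s\mid s>0)$ whenever $\Pr(s>0)>0$, at least one of $\psi(\pm\theta_T)$ is positive. Hence $\kappa>0$. ∎

## References

Ardila, F. and Klivans, C. J. (2006). The Bergman complex of a matroid and phylogenetic trees. *J. Combin. Theory Ser. B* **96** 38–49.

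Ardila, F., Klivans, C. and Williams, L. (2006). The positive Bergman complex of an oriented matroid. *European J. Combin.* **27** 577–591.

Bernstein, D. I. and O'Neill, C. (2017). Unimodular hierarchical models and their Graver bases. *J. Algebr. Stat.* **8**(2) 29–43.

Chen, M.-H., Ibrahim, J. G. and Kim, S. (2008). Properties and implementation of Jeffreys's prior in binomial regression models. *J. Amer. Statist. Assoc.* **103** 1659–1664.

Dowty, J. G. (2014). Volumes of logistic regression models with applications to model selection. arXiv:1408.0881.

Ghosh, J., Li, Y. and Mitra, R. (2018). On the use of Cauchy prior distributions for Bayesian logistic regression. *Bayesian Anal.* **13** 359–383.

Guerrero, V. M. and Johnson, R. A. (1982). Use of the Box–Cox transformation with binary response models. *Biometrika* **69** 309–314.

Hepp, K. (1966). Proof of the Bogoliubov–Parasiuk theorem on renormalization. *Comm. Math. Phys.* **2** 301–326.

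Ibrahim, J. G. and Laud, P. W. (1991). On Bayesian analysis of generalized linear models using Jeffreys's prior. *J. Amer. Statist. Assoc.* **86** 981–986.

Karakuş, O. and Eyüpoğlu, C. (2026). Posterior tail indices and the existence of posterior moments in binary regression under separation. arXiv:2612.22195.

Liseo, B. and Loperfido, N. (2006). A note on reference priors for the scalar skew-normal distribution. *J. Statist. Plann. Inference* **136** 373–389.

Northrop, P. J. and Attalides, N. (2016). Posterior propriety in Bayesian extreme value analyses using reference priors. *Statist. Sinica* **26** 721–743.

Roy, V. and Dey, D. K. (2014). Propriety of posterior distributions arising in categorical and survival models under generalized extreme value distribution. *Statist. Sinica* **24** 699–722.

Rubio, F. J. and Liseo, B. (2013). On the independence Jeffreys prior for skew-symmetric models with applications. arXiv:1307.6442.

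Sullivant, S. (2006). Compressed polytopes and statistical disclosure limitation. *Tohoku Math. J.* **58** 433–445.

Wang, X. and Dey, D. K. (2010). Generalized extreme value regression for binary response data: An application to B2B electronic payments system adoption. *Ann. Appl. Stat.* **4** 2000–2023.
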